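# Finite-Event Optima and Four Exceptional Points for Weak-Thrust Minimum-Fuel In-Plane Maneuvers near Eccentric Kepler Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planar fixed-time minimum-fuel transfers near a Keplerian ellipse of any eccentricity $0<e<1$, with constant mass and independently bounded radial and along-track thrust. Under the linearized dynamics, the optimum is unique and switches at most ten times per axis per revolution. Under exact gravity, with a fixed horizon and sufficiently weak thrust, this structure persists away from four points of the orbit, provided the along-track thrust is not saturated throughout. These points are the true anomalies $45^\circ$, $135^\circ$, $225^\circ$ and $315^\circ$, whatever the eccentricity. On short horizons around each point, for all sufficiently weak thrust, some transfer has a unique global optimum containing a continuous throttle ramp, and an open set of boundary states has no bang/off optimum. For all but countably many $e$, this happens on every horizon with one of the points in its interior. For a steerable engine, we prove a bound of twenty switches per revolution away from finitely many points, and the short-horizon ramp result for all but finitely many $e$.

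## 1 Introduction

An on/off thruster is commanded by a list of firing times. A planner that optimizes such lists assumes that a fuel-optimal maneuver can be written in this form and that the list is short. Both assumptions are usually justified in a linear model of relative motion.

For a circular reference orbit, Carter (1984) bounds the number of switches of a steerable engine in the Hill–Clohessy–Wiltshire (HCW) model, and van der Ha (1991) bounds the along-track switches. Inci and Boyacioglu (2026) treat independent radial and along-track thrusters. They use the costate shared by the two axes to show that four radial and six along-track switches suffice within one orbit, and they leave eccentric orbits open. For a steerable engine near a noncircular orbit, Carter and Humi (1987) show that the linearized problem has no singular solutions.

Exact gravity behaves differently. Lawden (1963) found extremals of intermediate thrust, and Robbins (1965) derived necessary conditions for their optimality. These arcs have order at least two and are associated with chattering (Marchal, 1973; Zelikin and Borisov, 1994). Chen et al. (2016) observe that they rule out a global bound on the switches of extremals. Morelli et al. (2023) express the singular conditions in orbital variables and give evidence that such arcs are rare. Agrachev et al. (2025) prove local optimality of singular $L^1$ extremals under a strict generalized Legendre condition, which arcs of order two do not satisfy.

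These studies do not decide whether the finite-event structure of the linear models holds under exact gravity, even for very weak thrust. To our knowledge, the parts of an orbit on which it holds have not been identified. This paper identifies them for $0<e<1$. The three main results are as follows.

1. **Switching counts at every eccentricity.** The linearized optimum is unique and has at most ten switches per axis per revolution. For every $e$, some transfer shorter than one orbit needs at least twelve in total, so the HCW total of ten does not extend (Proposition 5).
2. **Persistence under exact gravity.** Fix a horizon and an initial offset of the order of the thrust, and exclude controls whose along-track thrust is saturated throughout. For weak thrust, every optimum is bang/off with an explicit switch bound away from the four points $\cos 2f=0$, where $f$ is the true anomaly. Unless the terminal correction is near one of finitely many values, the bound holds at these points too (Proposition 6).
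3. **Failure at the four points.** On short horizons around each point, and for all sufficiently weak thrust, an open set of boundary states has no bang/off optimum (Propositions 7 and 8). For all but countably many $e$, any horizon with such a point in its interior will do (Proposition 9).

Steerable thrust is treated in parallel. Its exceptional points are finite in number but depend on $e$.

The four points come from a dimension count. Thrust first enters a switching function through its fourth derivative, so it cannot create extra switches near a zero of multiplicity at most four. The planar costate has four components, so a zero of multiplicity five requires a special position on the orbit.

The scope is limited to planar motion and constant mass. We do not claim that the switch bounds are sharp, and the weak-thrust thresholds are not explicit.

## 2 Problem Formulation

### 2.1 In-Plane Two-Body Dynamics

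Let $\mathbf g(\mathbf q)=-\mathbf q/|\mathbf q|^3$. The reference orbit $\mathbf q_0(t)$ has eccentricity $0<e<1$, period $T$ and unit semilatus rectum. Its radius $r$ and true anomaly $f$ satisfy

$$\rho:=1+e\cos f=1/r,\qquad \dot f=\rho^2,\qquad \dot r=e\sin f .$$

A prime denotes $d/df$. The radial and along-track unit vectors of the reference are $\mathbf e_x(t)$ and $\mathbf e_y(t)$. The maneuvering spacecraft obeys

$$\ddot{\mathbf q}=\mathbf g(\mathbf q)+\varepsilon\mathbf u, \tag{1}$$

and its scaled relative state is $\mathbf x=(\mathbf q-\mathbf q_0,\dot{\mathbf q}-\dot{\mathbf q}_0)/\varepsilon$. The limit $\varepsilon\to0$ is the linear model of Tschauner and Hempel (1965), with transition matrix $\Phi$ and input matrix $B$.

We also need the symmetric trilinear form

$$\mathcal G_{\mathbf q}(\mathbf a,\mathbf b,\mathbf c):=\mathbf c\cdot D^2\mathbf g(\mathbf q)[\mathbf a,\mathbf b]
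=\frac{3}{|\mathbf q|^4}\big[(\mathbf a\cdot\mathbf b)c_r+(\mathbf a\cdot\mathbf c)b_r+(\mathbf b\cdot\mathbf c)a_r-5a_rb_rc_r\big], \tag{2}$$

where the subscript $r$ denotes the component along $\mathbf q$.

### 2.2 Minimum-Fuel Transfer Problem

The horizon is $I=[0,t_f]$, with an arbitrary initial anomaly. We minimize $J(\mathbf u)=\int_I N(\mathbf u)\,dt$ subject to $\mathbf x(0)=\mathbf x_0$ and $\mathbf x(t_f)=\mathbf x_f$, under one of two thrust models.

- **Axis thrust:** $\mathbf u=u_x\mathbf e_x+u_y\mathbf e_y$, with $|u_i|\le U_i$ and $N=|u_x|+|u_y|$.
- **Steerable thrust:** $|\mathbf u|\le U$ and $N=|\mathbf u|$.

A control is *bang/off* if each thruster is either off or at full thrust almost everywhere. An axis control is *saturated* if $u_y\equiv U_y$ or $u_y\equiv-U_y$ on all of $I$. The switch counts of the two axes are $n_x$ and $n_y$.

For $|\mathbf x_0|\le R$ and small $\varepsilon$, Gronwall's inequality keeps every admissible trajectory within $O(\varepsilon)$ of the reference. Every reachable target then has an optimum (Lee and Markus, 1967), and the terminal correction satisfies

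$$\mathbf k:=\mathbf x_f-\Phi(t_f,0)\mathbf x_0=\int_I\Phi(t_f,t)B\mathbf u\,dt+O(\varepsilon). \tag{3}$$

### 2.3 Pontryagin Conditions and a Comparison Identity

Every optimum has a nonzero *multiplier* $(\kappa,\mathbf p)$, with $\kappa\ge0$, such that

$$\ddot{\mathbf p}=D\mathbf g(\mathbf q)\mathbf p,\qquad \mathbf u(t)\ \text{maximizes}\ \mathbf p(t)\cdot\mathbf u-\kappa N(\mathbf u)\ \text{almost everywhere}. \tag{4}$$

Write the primer vector as $\mathbf p=X\mathbf e_x+Y\mathbf e_y$. The switching functions are

$$S=\sigma X-\kappa\ \text{ and }\ S=\sigma Y-\kappa,\quad\sigma=\pm1\quad\text{(axis)},\qquad S=\tfrac12(|\mathbf p|^2-\kappa^2)\quad\text{(steerable)}.$$

The corresponding thruster points along $\sigma\mathbf e_x$, $\sigma\mathbf e_y$ or $\mathbf p/|\mathbf p|$. It is at full thrust where $S>0$ and off where $S<0$.

**Proposition 1 (Comparison).** *Let $(\bar{\mathbf q},\bar{\mathbf u},\kappa,\mathbf p)$ satisfy (1) and (4). Let $(\mathbf q,\mathbf u)$ be admissible with the same endpoints, and set $\boldsymbol\xi=(\mathbf q-\bar{\mathbf q})/\varepsilon$. Then*

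$$\kappa\,[J(\mathbf u)-J(\bar{\mathbf u})]=\int_I\mathcal E\,dt+\varepsilon\int_I Q\,dt, \tag{5}$$

*where*

$$\mathcal E=\mathbf p\cdot(\bar{\mathbf u}-\mathbf u)-\kappa[N(\bar{\mathbf u})-N(\mathbf u)]\ge0,\qquad
Q=-\int_0^1(1-s)\,\mathcal G_{\bar{\mathbf q}+s\varepsilon\boldsymbol\xi}(\boldsymbol\xi,\boldsymbol\xi,\mathbf p)\,ds .$$

*In the linear model the same identity holds without $Q$.*

*Proof.* The left side of (5) equals $\int\mathcal E+\int\mathbf p\cdot(\mathbf u-\bar{\mathbf u})$. Substitute $\mathbf u-\bar{\mathbf u}=\ddot{\boldsymbol\xi}-[\mathbf g(\mathbf q)-\mathbf g(\bar{\mathbf q})]/\varepsilon$ and integrate by parts twice. There are no boundary terms, and $D\mathbf g$ is symmetric, so the second integral is

$$-\varepsilon^{-1}\int_I\mathbf p\cdot[\mathbf g(\mathbf q)-\mathbf g(\bar{\mathbf q})-\varepsilon D\mathbf g(\bar{\mathbf q})\boldsymbol\xi]\,dt .$$

Taylor's formula gives (5). ∎

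## 3 Switching Counts from the Common Keplerian Costate

A *reference multiplier* is a nonzero pair $(\kappa,\mathbf p)$ with $\kappa\ge0$ and $\ddot{\mathbf p}=D\mathbf g(\mathbf q_0)\mathbf p$. In this section, zeros are counted with multiplicity, and a revolution is a half-open interval of length $T$.

We call $t_*$ a *vertex* if a switching function of some reference multiplier $(1,\mathbf p)$ vanishes there together with its first four derivatives. We then call $\mathbf p$ a *vertex primer*. It is *nondegenerate* if the fifth derivative is nonzero, and *inward* if $X(t_*)<0$.

### 3.1 At Most Ten Zeros on Each Axis

The functions $\tilde X=\rho X$ and $\tilde Y=\rho Y$ satisfy the Tschauner–Hempel equations

$$\tilde X''=2\tilde Y'+3X,\qquad \tilde Y''=-2\tilde X'. \tag{6}$$

The table lists four classical solutions (Lawden, 1963). Its last two columns follow by differentiation.

| Primer $(X,Y)$ | $\rho\,\frac{d}{dt}(rY)$ | $X''+X$ |
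|---|---|---|
| $\mathbf P_1=(0,\ r)$ | $2e\sin f$ | $0$ |
| $\mathbf P_2=(e\sin f,\ \rho)$ | $0$ | $0$ |
| $\mathbf P_3=(-\cos f,\ (1+r)\sin f)$ | $3e+(2+e^2)\cos f$ | $0$ |
| $\mathbf P_4=(2r-3te\sin f,\ -3t\rho)$ | $-3-3e\cos f$ | $2(1-e^2)\rho^{-3}$ |

For $0<e<1$, the nonzero entries of the middle column are independent. Hence the $\mathbf P_i$ form a basis, and $\mathbf p\mapsto\ell:=\rho\frac{d}{dt}(rY)$ maps onto $\operatorname{span}\{1,\cos f,\sin f\}$ with kernel $\mathbb R\mathbf P_2$. The switching functions therefore satisfy

$$\rho\,\frac{d}{dt}(rS)=\sigma\ell(f)-\frac{\kappa e^2}{2}\sin2f\qquad\text{(along-track)}, \tag{7}$$

$$S''+S=\sigma C_0\rho^{-3}-\kappa\qquad\text{(radial)}, \tag{8}$$

where $C_0$ is $2(1-e^2)$ times the coefficient of $\mathbf P_4$.

**Proposition 2.** *Consider axis thrust and a reference multiplier not of the form $(0,c\mathbf P_1)$. On each axis, the two switching functions together have at most ten zeros per revolution. Radial zeros have multiplicity at most four. If $\kappa=0$, along-track zeros have multiplicity at most three.*

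*Proof.* If the right side of (7) vanishes identically, then $\kappa=0$ and $\mathbf p$ is a nonzero multiple of $\mathbf P_2$, so $Y$ has no zeros. Otherwise that side has at most four zeros per revolution, and at most two if $\kappa=0$. Rolle's theorem gives at most five zeros for each $\sigma$, and at most three if $\kappa=0$.

If the right side of (8) vanishes identically, then $C_0=\kappa=0$. Since $\mathbf p\notin\mathbb R\mathbf P_1$, $X$ is then a nonzero sinusoid. Otherwise that side has at most two zeros per revolution for one value of $\sigma$, and none for the other. In particular, the multiplicity of a zero of $S$ is at most four.

On a compact $f$-interval shorter than $\pi$, choose a positive sinusoid $w$ with $w''+w=0$. Then $S''+S=w^{-1}(w^2(S/w)')'$, so $S$ has at most two more zeros there than $S''+S$. Apply this to the two half-open halves of the range of $f$. The two radial functions have at most six and four zeros. ∎

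### 3.2 Four Vertices Independent of Eccentricity

**Proposition 3.** *For axis thrust, the vertices are exactly the times with $\cos2f=0$. Each has two vertex primers $\pm\mathbf p$, one for each along-track thruster. For the thruster of sign $\sigma$,*

$$X(t_*)=\tfrac12\sigma e\sin f_*,\qquad S^{(5)}(t_*)=-6e^2\rho_*^8\sin2f_* . \tag{9}$$

*Both primers are nondegenerate, and exactly one is inward.*

*Proof.* By Proposition 2, only an along-track function can vanish to order five. The right side of (7), with $\kappa=1$, must then have a fourfold zero. A trigonometric polynomial of degree two with such a zero has the form

$$K\,[1-\cos(f-f_*)]^2, \tag{10}$$

whose second harmonic is $\frac K2\cos2(f-f_*)$. This equals $-\frac{e^2}{2}\sin2f$ exactly when $\cos2f_*=0$ and $K=-e^2\sin2f_*$. The lower harmonics then determine $\ell$, and $S(t_*)=0$ determines the coefficient of $\mathbf P_2$. This proves existence and uniqueness for each $\sigma$.

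Expanding (10) with $f-f_*\sim\rho_*^2(t-t_*)$ gives $S^{(5)}(t_*)=6K\rho_*^8$. Equation (6) gives $3X=-\frac12\tilde Y'''-2\tilde Y'$. Since $\tilde Y$ agrees with $\sigma\rho$ through fourth order at $f_*$, the value of $X$ follows. ∎

### 3.3 Vertices and Zeros for Steerable Thrust

The next computation locates the points where the classical singular throttle (Lawden, 1963; Robbins, 1965; Morelli et al., 2023) vanishes.

**Proposition 4.** *For steerable thrust, the vertices are given by*

$$e\cos f=(1-3\zeta)z^2-1,\qquad e\sin f=\pm2\sqrt{\zeta(1-\zeta)}\;z(2-z), \tag{11}$$

*where $\zeta=X(t_*)^2\in(0,\frac13)$ and*

$$(3+5\zeta^2)z^2-6(1+\zeta)z+3+3\zeta+4\zeta^2=0. \tag{12}$$

*For every $e\in(0,1)$, a revolution has finitely many vertex primers, including an inward one. Outside a finite set of eccentricities, all are nondegenerate. The switching function of any reference multiplier has at most $6j+14$ zeros on a closed interval of length $jT$, for $j=1,2,\dots$*

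*Proof.* **Vertex equations.** Write $\mathbf p=P\,(s\,\mathbf e_x+c\,\mathbf e_y)$ with $s=\sin\varphi$ and $c=\cos\varphi$. Its inertial rotation rate is $\Omega=\dot f-\dot\varphi$. The primer equation becomes

$$r^3\ddot P/P=F:=r^3\Omega^2-1+3s^2,\qquad \dot\Omega=-3sc/r^3-2\Omega\dot P/P .$$

A vertex is a time at which $P=1$, $\dot P=0$, and $F$ vanishes to order at least three. If $F$ vanishes to order $k$ there, the term containing $\dot P$ affects $F$ only at order $k+2$. We may therefore omit it when finding the order of $F$.

Set $w=r^{3/2}\Omega$, $a=r^{1/2}\dot r$, $b=\sqrt\rho$ and $\mathcal D=r^{3/2}\,d/dt$. Then

$$\mathcal Dw=\tfrac32aw-3sc,\quad \mathcal D\varphi=b-w,\quad \mathcal Da=\tfrac12a^2+b^2-1,\quad \mathcal Db=-\tfrac12ab,$$

and consequently

$$\tfrac13\mathcal DF=aw^2+2sc(b-2w),$$

$$\tfrac13\mathcal D^2F=w^2\big(\tfrac72a^2+b^2-1\big)-asc(12w+b)+12s^2c^2+2(1-2s^2)(b-w)(b-2w).$$

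The equations $F=\mathcal DF=0$ exclude $w=0$. With $\zeta=s^2$ and $z=b/w$, they read $w^2=1-3\zeta$ and $aw=2sc(2-z)$. Substitution turns $\frac13\mathcal D^2F$ into the left side of (12). The identities $e\cos f=b^2-1$ and $e\sin f=ab$ give (11). The value $\zeta=0$ forces $z=1$ and $e=0$, so it is excluded.

**Existence and finiteness.** The roots of (12) are

$$z_\pm=\frac{3(1+\zeta)\pm\sqrt{\zeta\,(9-18\zeta-15\zeta^2-20\zeta^3)}}{3+5\zeta^2}.$$

The cubic factor is at least $16/27$ on $[0,\frac13]$. Both roots are thus real and positive, and reversing the computation shows that each gives a vertex whenever $0<e<1$.

On each branch, $e^2$ is analytic in $\sqrt\zeta$ on the closed interval. It equals $0$ at $\zeta=0$ and is at least $1$ at $\zeta=\frac13$. Hence it takes every value in $(0,1)$ a finite, nonzero number of times, and it has finitely many critical values. One of $\pm\mathbf p$ is inward because $s\ne0$.

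**Nondegeneracy.** The differentials of $F$, $\mathcal DF$ and $\mathcal D^2F$ are independent at a vertex. Indeed, $\partial_wF\ne0$, $\partial_aF=0$, $\partial_a\mathcal DF\ne0$, and the roots of (12) are simple. If also $\mathcal D^3F=0$, the vector field $\mathcal D$ is therefore tangent to the branch. This field is nonzero for $e>0$ and conserves $e$, so $e^2$ is one of the critical values.

**Zero count.** Let $E$ be the eccentric anomaly and $\Delta=1-e\cos E$. Every reference primer is a derivative of the Kepler solution with respect to its four elements. Differentiating the position and Kepler's equation gives $\mathbf p=\mathbf w+\tau\dot{\mathbf q}_0$. Here $\mathbf w$ has trigonometric degree at most one in $E$, and $\tau\in\operatorname{span}\{1,\sin E,E\}$. Both $\Delta\dot{\mathbf q}_0$ and $\Delta|\dot{\mathbf q}_0|^2$ have degree one. Thus

$$\Delta\cdot S=A_3(E)+E\,A_2(E)+E^2A_1(E),$$

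where $A_k$ is a trigonometric polynomial of degree at most $k$.

This function is not identically zero. For $\kappa>0$ every time would otherwise be a vertex, and for $\kappa=0$ we have $\mathbf p\not\equiv0$.

A nonzero sum $\sum_k \Pi_k(E)\exp(i\omega_kE)$, with real frequencies and polynomials having $d$ coefficients in total, has at most $d-1+(\omega_{\max}-\omega_{\min})L/2\pi$ zeros on a closed real interval of length $L$ (Pólya and Szegő, 1972, Part III, Problem 206.2). Here $d\le15$, the frequencies lie in $[-3,3]$, and $L=2\pi j$. ∎

### 3.4 Every Reachable Target of the Linear Model

**Proposition 5.** *In the linear model with $0<e<1$, every reachable target has a unique optimum. It is bang/off, with at most ten switches per axis per revolution, or at most twenty per revolution for steerable thrust. For axis thrust and every $e$, some transfer with $t_f<T$ has $n_x\ge8$ and $n_y\ge4$.*

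*Proof.* By Proposition 1, a multiplier of one optimum is a multiplier of all optima. Propositions 2 and 4 then give the bounds and determine the control almost everywhere, except for the axis multiplier $(0,c\mathbf P_1)$.

In that case every feasible control has the same saturated $u_y$. The radial control minimizes fuel subject to prescribed values of $\int Xu_x\,dt$, where $X$ ranges over the three-dimensional space of radial primer components. This problem has a nonzero multiplier $(\kappa,X)$, to which the radial part of Proposition 2 applies.

For the last claim, note that $\rho^{-3}$ increases on $(0,\pi)$. Hence $\int_0^{f_0}\rho(s)^{-3}\cos s\,ds=0$ for some $f_0\in(\pi/2,\pi)$. The function

$$X(f)=\int_{f_0}^f\sin(f-s)\,\rho(s)^{-3}\,ds$$

solves $X''+X=\rho^{-3}$, so it is the radial component of a primer. Since $X'(0)=0$, it is even. It has double zeros at $\pm f_0$, with $X''>0$ there.

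Equation (6) gives $\tilde Y'>0$ at $f_0$, and $\tilde Y'<0$ at a positive maximum of $\tilde X$ in $(-f_0,f_0)$. Thus $\tilde Y$ takes some regular value twice. Subtracting a multiple of $\mathbf P_1$ gives $Y$ two simple zeros. Subtracting a small positive multiple of $\mathbf P_3$ preserves them and splits the double zeros of $X$ into four simple ones, because $\cos f_0<0$.

All six zeros lie in $(-\pi,\pi)$. After multiplying the primer by a large constant, each produces two switches for $\kappa=1$. By Proposition 1, the resulting control is optimal for its endpoint. ∎

## 4 Finite-Event Optima under Exact Gravity

Each vertex primer determines a control $\mathbf u_*$ almost everywhere, and hence a *critical correction*

$$\mathbf k_*=\int_I\Phi(t_f,t)B\mathbf u_*\,dt .$$

Let $\mathcal K$ be the finite set of these corrections over the vertices in $I$. For axis thrust and $t_f<T$, it has at most eight points.

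**Proposition 6.** *Fix $0<e<1$, a horizon $I$, and $R,\delta>0$, and let $j=\lfloor t_f/T\rfloor+1$. There is $\varepsilon_0>0$ with the following property. Let $\mathbf u$ be any minimum-fuel control of (1) with $\varepsilon<\varepsilon_0$ and $|\mathbf x_0|\le R$. For axis thrust, assume that it is not saturated.*

1. *On the set of times at distance at least $\delta$ from all vertices, $\mathbf u$ is bang/off. It has at most $10j$ switches per axis there, or at most $6j+14$ for steerable thrust.*
2. *If $\mathbf k$ is at distance at least $\delta$ from every point of $\mathcal K$, the same holds on all of $I$.*

*Proof.* Suppose a claim fails along a sequence $\varepsilon_i\to0$. Normalize the multipliers by $\kappa_i^2+|\mathbf p_i(0)|^2+|\dot{\mathbf p}_i(0)|^2=1$. Along a subsequence they converge to a reference multiplier $(\kappa,\mathbf p)$.

By (1), $\mathbf q_i\to\mathbf q_0$ in $W^{2,\infty}(I)$. Differentiating (4) twice gives $\mathbf p_i\to\mathbf p$ in $W^{4,\infty}(I)$. Hence every switching function satisfies

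$$S_i\to S\quad\text{in }W^{4,\infty}(I). \tag{13}$$

For axis thrust, the limit is not $(0,c\mathbf P_1)$. Otherwise $|Y_i|>\kappa_i$ on all of $I$ for large $i$, and the control would be saturated. Propositions 2 and 4 therefore bound the total multiplicity of the limiting zeros by the stated numbers.

Suppose $S$ has a zero of multiplicity $k\le4$. By (13), $S_i^{(k)}$ has one strict sign almost everywhere on a fixed neighborhood of it for large $i$. Then $S_i^{(k-1)}$ is strictly monotone there, and $S_i$ has at most $k$ zeros there. Away from the zeros of $S$, the functions $S_i$ do not vanish for large $i$.

A zero of multiplicity at least five requires $\kappa>0$. For axis thrust this is Proposition 2. For steerable thrust, $|\mathbf p|^2$ has at most double zeros, since $\mathbf p=\dot{\mathbf p}=0$ forces $\mathbf p\equiv0$. Such a zero is therefore a vertex, which proves the first claim.

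If the second claim fails, $\mathbf p/\kappa$ must be a vertex primer for a vertex in $I$. The switching law gives $\mathbf u_i\to\mathbf u_*$ almost everywhere. Equation (3) then gives $\mathbf k_i\to\mathbf k_*\in\mathcal K$, a contradiction. ∎

Steerable thrust does not refer to a reference frame. The first claim therefore extends to transfers of any size and duration.

**Corollary 1.** *Let $\mathcal C$ be a compact set of planar states with osculating eccentricity in $(0,1)$, and let $\delta>0$. Let $\mathcal V$ be the set of states that are vertices of their own osculating ellipse. For sufficiently small $\varepsilon$, depending only on $\mathcal C$, $\delta$ and $U$, every steerable minimum-fuel transfer has the following property. During one osculating period starting in $\mathcal C$, its switching function has at most twenty zeros at states at distance at least $\delta$ from $\mathcal V$.*

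*Proof.* Otherwise take counterexamples with $\varepsilon_i\to0$. Shift each starting time to zero and normalize the multiplier there. Along a subsequence, the states, the multipliers and 21 chosen zeros converge. Use the limiting ellipse as the reference.

The proof of (13) needs only convergence of the initial states, so it applies. The limiting zeros lie in one closed period and are not vertices. The Rolle argument above makes their total multiplicity at least 21, contradicting Proposition 4. ∎

## 5 Singular Controls without Finite-Event Representatives

In the HCW model, a singular optimum can be replaced by a bang/off optimum (Inci and Boyacioglu, 2026). We now construct singular optima of (1) that admit no such replacement. We assume the following.

**(H)** The time $t_*\in(0,t_f)$ is a vertex with an inward nondegenerate primer $\mathbf p_*$. Apart from the fivefold zero at $t_*$, all zeros in $I$ of the switching functions of $(1,\mathbf p_*)$ are simple.

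For axis thrust, (9) gives $|X(t_*)|<1$. Thus (H) holds on short horizons around each of the four vertices, for every $e$. For steerable thrust, it holds on short horizons around every vertex for all but finitely many $e$, by Proposition 4.

### 5.1 A Globally Optimal Throttle Ramp

**Proposition 7.** *Assume (H). For every sufficiently small $\varepsilon>0$, there are boundary states for which (1) has exactly one minimum-fuel control $\bar{\mathbf u}$. The throttle of one thruster passes continuously and strictly monotonically between zero and full thrust, on an interval of length $\Theta(\varepsilon)$ with endpoint $t_*$. As $\varepsilon\to0$, $\mathbf x_0$ stays bounded and $\mathbf k\to\mathbf k_*$.*

*Proof.* **Construction.** Let $S$ be the switching function with the fivefold zero, and take $\kappa=1$. Let $U$ be the bound of its thruster, and let $\mathbf n$ be its direction, either $\sigma\mathbf e_y$ or $\mathbf p/|\mathbf p|$. Near the vertex data the other switching functions are negative, so $\mathbf u=Uv\,\mathbf n$ with $0\le v\le1$.

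The functions $S,\dot S,\ddot S,S^{(3)}$ are smooth functions of $(t,\mathbf q,\dot{\mathbf q},\mathbf p,\dot{\mathbf p})$. The velocity first appears in $S^{(3)}$, through the term $\mathcal G_{\mathbf q}(\dot{\mathbf q},\mathbf p,\partial_{\mathbf p}S)$. Define

$$\beta=-U\,\mathcal G_{\mathbf q}(\mathbf n,\mathbf p,\partial_{\mathbf p}S).$$

At the vertex, $\partial_{\mathbf p}S=\mathbf n$. Equation (2) gives

$$-\mathcal G(\mathbf n,\mathbf n,\mathbf p)=\begin{cases}-3X/r^4&\text{(axis)},\\ -3X(3-5X^2)/r^4&\text{(steerable)}.\end{cases} \tag{14}$$

Both values are positive, because $X<0$ and, in the second case, $X^2<\frac13$. Hence $\beta>0$ near the vertex data, and

$$S^{(4)}=\beta\,(V-\varepsilon v), \tag{15}$$

where $\beta V$ is the fourth derivative of $S$ along a coast. The function $V$ is smooth and independent of $\varepsilon$. At the vertex it vanishes, and its derivative along the coast is $S^{(5)}(t_*)/\beta\ne0$.

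Start at $t_*$ from $(\mathbf q_0,\dot{\mathbf q}_0,\mathbf p_*,\dot{\mathbf p}_*)$ and integrate in both time directions with the Lipschitz feedback

$$v=\min\{1,\max\{0,V/\varepsilon\}\}.$$

On a small fixed interval around $t_*$, the solution is $O(\varepsilon)$-close to the coast. So $\dot V$ keeps its sign and is bounded away from zero. Thus $V$ passes between $0$ and $\varepsilon$ on a ramp interval of length

$$\varepsilon\,\beta(t_*)/|S^{(5)}(t_*)|+O(\varepsilon^2). \tag{16}$$

By (15), $S^{(4)}=0$ on the ramp, so $S\equiv0$ there. On the side where $v=0$ we have $S^{(4)}<0$, and hence $S<0$. On the side where $v=1$ we have $S^{(4)}>0$, and hence $S>0$. Condition (4) therefore holds on the fixed interval.

Continue the solution to all of $I$, with $\mathbf u$ in the set of maximizers in (4). This differential inclusion is upper semicontinuous with nonempty compact convex values, so a solution exists (Filippov, 1988). Call it $(\bar{\mathbf q},\bar{\mathbf u},\mathbf p)$, and take its endpoints as the boundary states. It stays within $O(\varepsilon)$ of the reference, so $\mathbf x_0$ is bounded. Equations (13) and (3) give $\mathbf k\to\mathbf k_*$.

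**A lower bound for $\int\mathcal E$.** Let $\mathbf u$ be any admissible control with the same endpoints. Set $I_h=[t_*-h,t_*+h]$ for a small $h$ to be fixed below. On $I_h$, let $\mathbf m(t)$ be the unit vector obtained by rotating $\mathbf n(t)$ through a right angle, and define

$$\nu=\int_{I\setminus I_h}|\mathbf u-\bar{\mathbf u}|\,dt+\int_{I_h}|(\mathbf u-\bar{\mathbf u})\cdot\mathbf m|\,dt .$$

We claim that, for small $\varepsilon$,

$$\nu^2\le C_h\int_I\mathcal E\,dt, \tag{17}$$

with $C_h$ independent of $\varepsilon$ and $\mathbf u$. For axis thrust, the slopes of $u\mapsto Xu-|u|$ are $X\pm1$, and likewise for $Y$. Hence

$$\mathcal E\ge\big||X|-1\big|\,|u_x-\bar u_x|+\big||Y|-1\big|\,|u_y-\bar u_y| .$$

For steerable thrust,

$$\mathcal E=\big||\mathbf p|-1\big|\,\big||\mathbf u|-|\bar{\mathbf u}|\big|+|\mathbf p|\,(|\mathbf u|-\mathbf n\cdot\mathbf u),\qquad
\big|\mathbf u-|\mathbf u|\mathbf n\big|^2\le2U(|\mathbf u|-\mathbf n\cdot\mathbf u).$$

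Let $W$ be one of the weights $||X|-1|$, $||Y|-1|$ or $||\mathbf p|-1|$. By (H) and (13), the set $\{W<s\}\setminus I_h$ has measure at most $C_hs$ for all $s>0$. For any $\psi\ge0$ with a fixed upper bound, it follows that

$$\int_{I\setminus I_h}\psi\le C_hs+s^{-1}\int_{I\setminus I_h}W\psi .$$

Minimizing over $s$ gives $(\int\psi)^2\le C_h\int W\psi$ on $I\setminus I_h$.

For axis thrust, this bounds the first integral in $\nu$. The second is bounded because $||X|-1|$ is bounded below on $I_h$.

For steerable thrust, it bounds the error in thrust magnitude outside $I_h$. Where $|\mathbf p|<\frac12$, we have $\bar{\mathbf u}=0$, so this is the whole error. Where $|\mathbf p|\ge\frac12$, which includes $I_h$, the directional error satisfies $|\mathbf u-|\mathbf u|\mathbf n|^2\le4U\mathcal E$. This proves (17).

**A lower bound for $\int Q$.** The constants $c,C>0$ below do not depend on $h$, $\varepsilon$ or $\mathbf u$. We have

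$$\ddot{\boldsymbol\xi}=G(t)\boldsymbol\xi+\mathbf u-\bar{\mathbf u}$$

with $G$ bounded, and $\boldsymbol\xi=\dot{\boldsymbol\xi}=0$ at both ends of $I$. Gronwall's inequality, applied from each end, gives

$$|\boldsymbol\xi|+|\dot{\boldsymbol\xi}|\le C\nu\quad\text{outside the interior of }I_h . \tag{18}$$

On $I_h$, the transverse displacement $\gamma=\boldsymbol\xi\cdot\mathbf m$ satisfies

$$\ddot\gamma=(G\boldsymbol\xi)\cdot\mathbf m+(\mathbf u-\bar{\mathbf u})\cdot\mathbf m+2\frac{d}{dt}(\boldsymbol\xi\cdot\dot{\mathbf m})-\boldsymbol\xi\cdot\ddot{\mathbf m}.$$

The first two derivatives of $\mathbf m$ are bounded. Integrating twice from $t_*-h$ gives $|\gamma|\le C\nu+C\int_{I_h}|\boldsymbol\xi|$. Therefore

$$\int_{I_h}\gamma^2\le C\nu^2+Ch^2\int_{I_h}|\boldsymbol\xi|^2. \tag{19}$$

Every admissible trajectory is $O(\varepsilon)$-close to the reference. Positivity in (14) and Young's inequality thus give $Q\ge c|\boldsymbol\xi|^2-C\gamma^2$ on $I_h$. Elsewhere $Q\ge-C\nu^2$, by (18). Combining these estimates with (5), (17) and (19) yields

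$$J(\mathbf u)-J(\bar{\mathbf u})\ge\big(C_h^{-1}-C\varepsilon\big)\nu^2+\varepsilon\big(c-Ch^2\big)\int_{I_h}|\boldsymbol\xi|^2dt .$$

Choose first $h$ and then $\varepsilon$ so that both coefficients are positive. Then $\bar{\mathbf u}$ is globally optimal. Equal fuel forces $\nu=0$ and $\boldsymbol\xi=0$ on $I_h$. By (18), $\boldsymbol\xi\equiv0$, and so $\mathbf u=\bar{\mathbf u}$. ∎

### 5.2 Persistence on an Open Set of Boundary States

We next show that the singular arc survives perturbation of the endpoints. The lemma is a finite-support estimate of a kind known for fourth-order variational problems (Bernis, 1982).

**Lemma 1.** *Fix an interval $[a,b]$ and $c,C>0$. Suppose $S\in W^{4,\infty}[a,b]$ satisfies $|S^{(4)}|\le C$ and $SS^{(4)}\le-c|S|$ almost everywhere. If $\|S\|_{C^3}$ is sufficiently small, then $S$ vanishes on the middle third of $[a,b]$.*

*Proof.* The function $\Psi=\dot S\ddot S-SS^{(3)}$ satisfies

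$$\dot\Psi=\ddot S^2-SS^{(4)}\ge c|S| .$$

Suppose $\Psi(t)=-d^5<0$. Then $|S^{(k)}(t)|\ge d^{4-k}/2$ for some $0\le k\le3$. Taylor's formula and equivalence of norms on cubics give, for $0<\theta\le1$,

$$\int_t^{t+\theta d}|S|\ge(c_1\theta^4-C\theta^5)\,d^5,$$

with an absolute constant $c_1>0$. Fix $\theta$ so that the bracket is positive. Then $\Psi(t+\theta d)\ge-\lambda d^5$ for a fixed $\lambda\in(0,1)$.

Iterate from $t=a$. The step lengths decrease geometrically, so $\Psi\ge0$ after a time $O(|\Psi(a)|^{1/5})$. By time reversal, $\Psi\le0$ until a time $O(|\Psi(b)|^{1/5})$ before $b$. Between these times $\Psi\equiv0$, and hence $S\equiv0$. ∎

**Proposition 8.** *Assume (H) and fix a sufficiently small $\varepsilon$. For all $(\mathbf x_0,\mathbf x_f)$ in a neighborhood of the boundary states of Proposition 7, every minimum-fuel control has an interval of strictly intermediate thrust. In particular, no bang/off control is optimal, even with infinitely many switches.*

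*Proof.* Let $I'$ be a compact interval in the interior of the ramp. Consider control variations supported in $I'$, directed along $\mathbf e_y$ for axis thrust and arbitrary for steerable thrust. Small variations of either sign are admissible.

No nonzero solution of the primer equation along $\bar{\mathbf q}$ is orthogonal to all these variations. For steerable thrust, it would vanish on $I'$. For axis thrust, its component $Y$ would vanish there. But the linear map

$$(\mathbf p,\dot{\mathbf p})\mapsto(Y,\dot Y,\ddot Y,Y^{(3)})$$

is invertible along the reference, by Proposition 2 and because $Y=r$ for $\mathbf P_1$. It depends continuously on $(t,\mathbf q,\dot{\mathbf q})$, so it is also invertible along $\bar{\mathbf q}$.

The endpoint map restricted to these variations is therefore a submersion. By the implicit function theorem, all nearby boundary states are feasible, with fuel at most $J(\bar{\mathbf u})+o(1)$.

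Let $\mathbf u_i$ be optimal for boundary states converging to those of $\bar{\mathbf u}$. Every weak-star limit is feasible and, by lower semicontinuity, uses at most $J(\bar{\mathbf u})$. By uniqueness it equals $\bar{\mathbf u}$. Hence the states converge uniformly and $J(\mathbf u_i)\to J(\bar{\mathbf u})$.

Along a subsequence, the normalized multipliers converge to a nonzero pair $(\hat\kappa,\hat{\mathbf p})$. Passing to the limit in the integrated maximum condition shows that it is a multiplier of $\bar{\mathbf u}$. Stationarity on $I'$ makes $\hat{\mathbf p}-\hat\kappa\mathbf p$ orthogonal to the variations above. Thus $\hat{\mathbf p}=\hat\kappa\mathbf p$ and $\hat\kappa>0$. We may rescale so that $\kappa_i=1$ and $\mathbf p_i\to\mathbf p$.

On $I'$, for large $i$, the other thrusters are off and $V_i/\varepsilon$ lies in a fixed compact subset of $(0,1)$. Also $S_i\to0$ in $C^3(I')$. Equation (15) and the switching law give $|S_i^{(4)}|\le C$ and $S_iS_i^{(4)}\le-c|S_i|$. By Lemma 1, $S_i$ vanishes on the middle third of $I'$. There (15) forces $v_i=V_i/\varepsilon\in(0,1)$.

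Thus no sequence of counterexamples can converge to the given boundary states. ∎

### 5.3 Every Horizon Containing a Vertex

**Proposition 9.** *Consider axis thrust. There is an at most countable set of eccentricities, containing no algebraic number, outside which (H) holds for every horizon and every vertex in its interior.*

*Proof.* Suppose first that $e$ is algebraic, and measure time from $t_*$. By the proof of Proposition 3, the coefficients of $\mathbf p_*$ in the basis $\mathbf P_i$ are algebraic. The coefficient of $\mathbf P_4$ is nonzero, because (10) makes $rS$ strictly monotone while the other basis elements are periodic.

Each of the four switching functions therefore has the form $A(f)+t\,M(f)$. Here $A$ is rational in $\cos f$ and $\sin f$ with algebraic coefficients, and $M$ is a nonzero algebraic multiple of $\rho$ or of $\sin f$. Suppose one of them has a multiple zero at some $t\ne0$.

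If $M\ne0$ there, then $t=-A/M$ and $\rho^2(A/M)'+1=0$. The latter equation is rational in $\exp(if)$. It is not an identity, since a periodic function cannot have derivative $-\rho^{-2}$.

If $M=0$ there, then $\sin f=0$, $M'\ne0$ and $t=-A'/M'$.

In both cases $\exp(if)$ and $t$ are algebraic. So are the sines and cosines of the eccentric anomalies $E$ and $E_*$. Kepler's equation

$$E-E_*=(1-e^2)^{3/2}\,t+e(\sin E-\sin E_*)$$

now shows that $\alpha=i(E-E_*)\ne0$ and $\exp\alpha$ are both algebraic. This contradicts the Hermite–Lindemann theorem, which states that the exponential of a nonzero algebraic number is transcendental.

For general $e$, fix one of the four values of $f_*$ and one switching function. It is analytic in $(e,f)$. Its multiple zeros with $f\ne f_*$ form a real-analytic set, which has at most countably many connected components. Each component projects to a connected set of eccentricities containing no algebraic number, and hence to a point. ∎

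**Corollary 2.** *Consider axis thrust, an eccentricity outside the set of Proposition 9, and a horizon with $\cos2f\ne0$ at both ends.*

1. *If $\cos2f$ has no zero on the horizon, then for every $R$ and all sufficiently small $\varepsilon$, every unsaturated optimum with $|\mathbf x_0|\le R$ is bang/off with at most ten switches per axis.*
2. *Otherwise, for all sufficiently small $\varepsilon$, a nonempty open set of boundary states has no bang/off optimum.*

*Proof.* In the first case $t_f<T$ and $\mathcal K$ is empty, so Proposition 6 applies. In the second, combine Propositions 8 and 9. ∎

## 6 Explicit Examples

Take axis thrust and a short horizon around $f=135^\circ$. By (9), the inward primer has $\sigma=-1$ and $S^{(5)}>0$. The optimum of Proposition 7 starts from $\mathbf x_0=\mathbf 0$ and coasts to $135^\circ$. It then opens the retrograde thruster continuously and holds full thrust until the final time.

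Around $f=45^\circ$, the sign of $S^{(5)}$ is reversed, and the optimum is a rendezvous with $\mathbf x_f=\mathbf 0$. The spacecraft starts at full retrograde thrust and closes the throttle continuously. The thrust reaches zero exactly when the spacecraft joins the reference at $45^\circ$.

Let $\Gamma=\varepsilon U_yr_*^2$ be the ratio of thrust to local gravity. Equations (9), (14) and (16) show that, for fixed $e$, the ramp at each of the four vertices spans the true anomaly

$$\Delta f=\frac{\Gamma}{4\sqrt2\,e}+O(\Gamma^2).$$

The ramp shrinks to a single switch as the thrust tends to zero, which is why the linear model does not detect it.

## 7 Conclusions

With independent radial and along-track thrusters, linearized minimum-fuel maneuvers near any eccentric ellipse have at most ten switches per axis per revolution. Under exact gravity, on a fixed horizon and with weak thrust, unsaturated optima keep a bounded bang/off structure except near the four points $\cos2f=0$. Even there, only terminal corrections close to finitely many values can be affected. At each of the four points the failure is real: on short horizons for every $e$, and on longer ones for all but countably many $e$, intermediate thrust is necessary for global optimality on an open set of boundary states.

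Several cases remain open. The worst one-orbit total in the linear model lies between twelve and twenty. The exact switch bound does not cover saturated along-track thrust, and its threshold on $\varepsilon$ is not shown to be uniform as $e$ approaches $0$ or $1$. Of the two critical corrections at each vertex, we prove failure only at the one with an inward primer.
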